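\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\FM}{\mathcal{F}_N}
\newcommand{\LM}{\mathcal{L}_N}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Spec}{Spec}

\title{Scaled Initialization of Fourier Multi-Component and Multi-Layer Neural Networks: Locating the High-Frequency Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

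\begin{document}
\maketitle

\begin{abstract}
A frozen layer of $N$ random sine neurons in $d$ variables resolves frequencies up to order $N^{1/d}$. This is the scale at which the first layer of a Fourier Multi-Component and Multi-Layer Neural Network (FMMNN) is initialized. We ask how far the scale can be raised when more layers follow and the trainable matrices have bounded absolute row sums. In the maximum norm, the critical scale is $N^{2/d}$. For every exponent in $[1/d,2/d)$, FMMNNs of depth two and bounded rank approximate any continuous function, and any prescribed wave with frequency up to the scale. From $N^{2/d}$ on, no network of bounded rank and bounded Lipschitz constant does asymptotically better than a constant, whatever its depth. In the $L^p$ norms, $p<\infty$, this barrier disappears and the rank $R$ enters the exponent. Every continuous function can be approximated for exponents below $R/d^2$, and for ridge functions the critical exponent lies between $R/d$ and $(R+2)/d$. The proofs analyze approximate integer relations among the random frequencies, using the Rado--Horn theorem and a discrete Brascamp--Lieb inequality.
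\end{abstract}

\noindent\textbf{Keywords}: scaled initialization, frozen random weights, low-rank layers, resonances, critical exponents

\section{Introduction}

A network with frozen inner weights must work with the frequencies it receives at initialization, so the size of those weights is part of its design. The FMMNN of \citet{FMMNN} is such a network. Each layer applies the sine function to a frozen random affine map and compresses the resulting $N$ values into $R$ trainable linear combinations. The numbers $N$ and $R$ are called the width and the rank. To supply high frequencies, the inner parameters of the first layer are drawn uniformly from $[-\Omega,\Omega]$ with $\Omega=(N/2)^{1/d}$.

This rule comes from the analysis of one hidden layer \citep{Shallow}, and there it has the right order. A cube carries about $\Omega^d$ orthogonal waves of frequency at most $\Omega$. By Bessel's inequality, a linear space of dimension $N+1$ is close to only $O(N)$ of them.

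This count does not apply once a second layer is present. A nonlinear function of several sines contains integer combinations of their frequencies, which may fill the gaps left by the first layer. On the other hand, only $R$ numbers are passed to the second layer. We therefore ask:
\begin{quote}
\emph{How large can $\Omega$ be before an FMMNN with bounded trainable weights loses its ability to approximate?}
\end{quote}
Write $\Omega=N^{\alpha/d}$, so that the existing rule corresponds to $\alpha=1$. Our contributions are as follows; see also Table~\ref{tab:summary}.

\begin{itemize}
\item First, we show that for $1\le\alpha<2$, depth two and bounded rank suffice for uniform approximation. The weights stay bounded as $N\to\infty$, and the target may oscillate at any prescribed frequency up to $\Omega$ (Theorem~\ref{thm:supyes}). Thus the second layer nearly squares the range of accessible frequencies.

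\item Next, we prove that the exponent $2$ is exact. For $\alpha\ge2$, bounded rank and a bounded Lipschitz constant give asymptotically no smaller maximum error than a constant function does (Theorem~\ref{thm:supno}). For $\alpha>2$, the rank needed to overcome this is $(\log N)^{1+o(1)}$.

\item Then, we show that $L^p$ approximation survives much longer. It is possible for every continuous function when $\alpha<R/d$, and for every ridge function when $\alpha<R$ (Theorem~\ref{thm:lpyes}).

\item Finally, we prove that for $\alpha>R+2$ every nonconstant continuous target has a positive $L^1$ error floor. The floor depends neither on the depth nor on the size of the weight bound (Theorem~\ref{thm:lpno}).
\end{itemize}

\begin{table}[ht]
\centering
\caption{Approximation with bounded weights at the scale $\Omega=N^{\alpha/d}$, $\alpha\ge1$.}
\label{tab:summary}
\begin{tabular}{lllcc}
\toprule
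norm & rank & nonconstant target & possible & impossible\\
\midrule
$L^\infty$ & large, fixed & continuous function & $\alpha<2$ & $\alpha\ge2$\\
$L^\infty$ & large, fixed & wave of frequency in $[\pi,\Omega]$ & $\alpha<2$ & $\alpha\ge2$\\
$L^p$ & $R$ & ridge function & $\alpha<R$ & $\alpha>R+2$\\
$L^p$ & $R$ & continuous function & $\alpha<R/d$ & $\alpha>R+2$\\
$L^p$ & $R$ & wave of frequency in $[\pi,\Omega]$ & $\alpha<R/2$ & $\alpha>R+2$\\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:main} describes the model, states the results and reviews earlier work. Section~\ref{sec:conclusion} discusses what remains open. Appendix~\ref{app:thms} derives the theorems from five propositions, which are proved in Appendix~\ref{app:props}.

\section{The Reach of Scaled Initialization}\label{sec:main}

We specify the networks and targets in Section~\ref{sec:structure}. Sections~\ref{sec:sup} and~\ref{sec:lp} treat the maximum norm and the $L^p$ norms, and Section~\ref{sec:related} covers related work.

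\subsection{Structure of Scaled FMMNNs}\label{sec:structure}

Let $D=[-1,1]^d$ and $\T=\R/2\pi\Z$. The neurons of the first layer are
\[
s(x)=\sin(Wx+b)\in\R^N,
\]
where the entries of $W\in\R^{N\times d}$ and $b\in\R^N$ are independent and uniform on $[-\Omega,\Omega]$. We fix $d$ and $\alpha\ge1$, let $N\to\infty$, and assume
\[
\Omega^d=N^{\alpha+o(1)}.
\]
A statement holds \emph{with high probability} if it holds on an event whose probability tends to one.

For a matrix $A$, let $\|A\|=\max_i\sum_j|A_{ij}|$. The positive results use the class $\FM(R,K)$ of depth-two FMMNNs
\[
\phi(x)=A_2\sin\big(W_2A_1s(x)+b_2\big),\qquad \|A_1\|\le1,\quad \|A_2\|\le K.
\]
Only $A_1\in\R^{R\times N}$ and $A_2\in\R^{1\times N}$ are chosen. The parameters $W_2\in\R^{N\times R}$ and $b_2\in\R^N$ are frozen at their default initialization, with independent entries uniform on $[-R^{-1/2},R^{-1/2}]$.

The negative results allow anything Lipschitz after the first layer. They concern
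\[
\LM(R,K)=\big\{x\mapsto g(As(x)):\ A\in\R^{R\times N},\ \|A\|\le1,\ |g(u)-g(v)|\le K\|u-v\|_\infty\big\}.
\]
This class contains every multi-component network with first-layer neurons $s$, rank $R$, $1$-Lipschitz activations and $\|A_1\|\prod_{i\ge2}\|A_i\|\|W_i\|\le K$. The later layers may have any depth and width, and may be fully trained. In particular, $\FM(R,K)\subseteq\LM(R,\sqrt R K)$.

Targets are continuous and deterministic, but may depend on $N$. A \emph{$k$-phase target} has the form
\[
f_N(x)=F(\Xi_Nx),\qquad F\in C(\T^k)\text{ fixed},\quad \Xi_N\in[-\Omega,\Omega]^{k\times d}.
\]
Every $f\in C(D)$ is a $d$-phase target, with $\Xi_N$ the identity. A fixed continuous ridge function is a $1$-phase target with constant $\Xi_N$. A wave $\cos(\xi_N\cdot x)$ with $\|\xi_N\|_\infty\le\Omega$ is also a $1$-phase target.

We say that a sequence $f_N$ \emph{sweeps} $[y_-,y_+]$, where $y_-<y_+$, if for every nonempty open interval $I\subseteq[y_-,y_+]$ the measure of $f_N^{-1}(I)$ has a positive lower limit. A fixed nonconstant $f\in C(D)$ sweeps $[\min f,\max f]$. Waves with $\|\xi_N\|_\infty\ge\pi$ sweep $[-1,1]$.

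\subsection{Approximation in the Maximum Norm}\label{sec:sup}

The first theorem shows that a second layer takes the network past the shallow resolution.

\begin{theorem}\label{thm:supyes}
Let $f_N$ be a $k$-phase target, and suppose that $\alpha(\lceil R/2\rceil+k)<R$. For every $\eps>0$ there is a constant $K$ such that, with high probability, some $\phi\in\FM(R,K)$ satisfies
\[
\|\phi-f_N\|_{L^\infty(D)}\le\eps.
\]
\end{theorem}

When $\alpha<2$, the hypothesis holds for every even $R>2\alpha k/(2-\alpha)$. The next theorem shows that no construction reaches $\alpha=2$.

\begin{theorem}\label{thm:supno}
Let $f_N$ sweep $[y_-,y_+]$, and let $R,K\ge1$. Suppose that either
\begin{enumerate}
\item[(i)] $\alpha\ge2$, and $R,K$ are fixed, or
\item[(ii)] $\alpha>2$, and $R,K$ depend on $N$ with $RK^2=o\big(\log N/(\log\log N)^2\big)$.
\end{enumerate}
Then for every $\eps>0$, with high probability, all $\phi\in\LM(R,K)$ satisfy
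\[
\|\phi-f_N\|_{L^\infty(D)}\ge\frac{y_+-y_-}{2}-\eps.
\]
Only the lower bound $\Omega^d\ge N^{\alpha-o(1)}$ on the scale is needed.
\end{theorem}

For a fixed target, $(\max f-\min f)/2$ is the error of the best constant. So the transition at $\alpha=2$ is from arbitrary accuracy to no gain over a constant. Optimizing over the scale gives the exponent of the highest frequency that these networks can fit.

\begin{corollary}\label{cor:band}
Let $f_N(x)=\cos(\xi_N\cdot x)$ with $\|\xi_N\|_\infty=N^{\gamma/d}$ and $\gamma>0$. If $\gamma<2$, there are a scale and a fixed rank for which the conclusion of Theorem~\ref{thm:supyes} holds. If $\gamma\ge2$, then for every sequence of scales and all fixed $R,K$, the uniform distance from $f_N$ to $\LM(R,K)$ tends to $1$ in probability.
\end{corollary}

\begin{proof}
For $\gamma<2$, take $\Omega=N^{\max\{1,\gamma\}/d}$. Now let $\gamma\ge2$. Along those $N$ with $\Omega\ge\|\xi_N\|_\infty/\log N$, apply Theorem~\ref{thm:supno}. Along the others, every member of $\LM(R,K)$ is $K\Omega$-Lipschitz in each variable, so it changes by $o(1)$ over a half period of $f_N$.
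\end{proof}

Neither the restriction on $R$ nor the one on $K$ can be dropped from Theorem~\ref{thm:supno}.

\begin{theorem}\label{thm:sharp}
Given $f\in C(D)$, $\eps>0$ and any $\alpha\ge1$, there is a constant $C$ such that, with high probability, each of the classes $\LM(\lceil C\log N\rceil,C)$ and $\LM(4d+1,N^C)$ contains a function within uniform distance $\eps$ of $f$.
\end{theorem}

Thus, for a fixed nonconstant target, small $\eps$ and large fixed $K$, the least sufficient rank in $\LM(R,K)$ is bounded when $\alpha<2$. When $\alpha>2$ it is $(\log N)^{1+o(1)}$.

\begin{remark}\label{rem:pairs}
The barrier arises because a single sine determines its phase only up to a reflection. Suppose that each first-layer neuron is accompanied by the cosine of the same argument, as in Fourier-feature networks. Then the conclusion of Theorem~\ref{thm:supyes} holds whenever $\alpha k<\lfloor R/2\rfloor$; see Section~\ref{app:positive}.
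\end{remark}

\subsection{Approximation in the $L^p$ Norms}\label{sec:lp}

In an $L^p$ norm, the reflection need only be resolved outside a small set. This is much cheaper.

\begin{theorem}\label{thm:lpyes}
Let $f_N$ be a $k$-phase target and $p\in[1,\infty)$. Suppose that $\alpha(k+1)<R$, or that $\alpha k<R$ and $\Xi_N$ is bounded. For every $\eps>0$ there is a constant $K$ such that, with high probability, some $\phi\in\FM(R,K)$ satisfies
\[
\|\phi-f_N\|_{L^p(D)}\le\eps.
\]
\end{theorem}

The rank cannot be traded for depth or for a larger constant $K$.

\begin{theorem}\label{thm:lpno}
Let $\alpha>R+2$, and let $f_N$ sweep an interval. There is $\eps_0>0$ such that for every fixed $K$, with high probability, all $\phi\in\LM(R,K)$ satisfy
\[
\|\phi-f_N\|_{L^1(D)}\ge\eps_0.
\]
The number $\eps_0$ does not depend on $K$.
\end{theorem}

For example, \citet{FMMNN} use $R=16$ in most of their experiments with $d=1$. At this rank, universal approximation in mean square with bounded weights holds for $\Omega=N^\alpha$ when $1\le\alpha<16$, and fails when $\alpha>18$. In the maximum norm it holds when $1\le\alpha<16/9$, and fails when $\alpha\ge2$. These statements are asymptotic, and the widths they require may be very large.

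\subsection{Related Work}\label{sec:related}

Multi-component and multi-layer networks were introduced by \citet{MMNN}. The sine version and its scaling rule are due to \citet{FMMNN}. The approximation theorems of the latter paper choose the inner weights freely, so the scale plays no role in them. For one frozen layer, the theory goes back to \citet{RR}. \citet{MY1,MY2} prove spectral convergence of random Fourier features, first in one dimension, where they allow a scale proportional to $N$, and then in several dimensions. These results concern linear spaces and are subject to the dimension count in the introduction.

Frequency scaling is common in coordinate networks \citep{Siren,Tancik,Yeom}, and too large a scale is known to cause overfitting \citep{Wang}. The closest observation to our question is in \citet[Appendix~A.2]{Tancik}, who found experimentally that deeper networks need fewer Fourier features. \citet{Yuce} and \citet{Novello} showed that the output frequencies of such networks are integer combinations of the first-layer frequencies. Sensor arrays use differences of positions in a similar way \citep{Pal}. We take the idea of combination frequencies from this literature. To our knowledge, the critical scales, their dependence on the rank, and the separation between the two kinds of norms are new.

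Several tools come from elsewhere. We count relations among frequencies as one counts small subgraphs of a random graph \citep{ER}, and we use a closure operation modeled on that of \citet{SS}. Theorem~\ref{thm:supno} relies on the theorem of \citet{Horn} and \citet{Rado}. Theorem~\ref{thm:lpno} relies on the discrete Brascamp--Lieb inequality \citep{BCCT,CDKSY}, and on an $L^2$ average over a parameter in the spirit of \citet{Kaufman}.

\section{Conclusion}\label{sec:conclusion}

The shallow resolution $N^{1/d}$ does not limit what a scaled FMMNN can represent. With bounded rank and bounded weights, the critical scale is $N^{2/d}$ in the maximum norm. In the $L^p$ norms it is $N^{\Theta(R)}$ for fixed $d$, and for ridge functions we have located the exponent within $2/d$.

Several questions remain. We have not decided the range $R\le\alpha\le R+2$ for ridge functions in $L^p$. The gap is wider for fast waves and for general functions of $d\ge2$ variables. Our negative results assume bounded absolute row sums of $A_1$, and we have not proved them under a bound on the spectral norm alone. Such a bound would include the default initial value of $A_1$, whose absolute row sums have order $\sqrt N$. Finally, all the results concern representation. They do not show that training finds the few neurons used in our constructions.

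\begin{thebibliography}{99}\small
\bibitem[Bennett et~al.(2010)]{BCCT} J.~Bennett, A.~Carbery, M.~Christ, and T.~Tao. Finite bounds for H\"older--Brascamp--Lieb multilinear inequalities. \emph{Math. Res. Lett.}, 17:647--666, 2010.
\bibitem[Christ et~al.(2013)]{CDKSY} M.~Christ, J.~Demmel, N.~Knight, T.~Scanlon, and K.~Yelick. Communication lower bounds and optimal algorithms for programs that reference arrays, Part~1. arXiv:1308.0068, 2013.
\bibitem[Erd\H{o}s and R\'enyi(1960)]{ER} P.~Erd\H{o}s and A.~R\'enyi. On the evolution of random graphs. \emph{Publ. Math. Inst. Hungar. Acad. Sci.}, 5:17--61, 1960.
\bibitem[Horn(1955)]{Horn} A.~Horn. A characterization of unions of linearly independent sets. \emph{J. London Math. Soc.}, 30:494--496, 1955.
\bibitem[Kaufman(1968)]{Kaufman} R.~Kaufman. On Hausdorff dimension of projections. \emph{Mathematika}, 15:153--155, 1968.
\bibitem[Landau(2000)]{Landau} L.~J. Landau. Bessel functions: monotonicity and bounds. \emph{J. London Math. Soc.}, 61:197--215, 2000.
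\bibitem[Ming and Yu(2025)]{MY1} P.~Ming and H.~Yu. Spectral convergence of random feature method in one dimension. arXiv:2507.07371, 2025.
\bibitem[Ming and Yu(2026)]{MY2} P.~Ming and H.~Yu. Spectral convergence of random feature method in multiple dimensions. arXiv:2609.03401, 2026.
\bibitem[Novello(2022)]{Novello} T.~Novello. Understanding sinusoidal neural networks. arXiv:2212.01833, 2022.
\bibitem[Pal and Vaidyanathan(2010)]{Pal} P.~Pal and P.~P. Vaidyanathan. Nested arrays: a novel approach to array processing with enhanced degrees of freedom. \emph{IEEE Trans. Signal Process.}, 58:4167--4181, 2010.
\bibitem[Rado(1962)]{Rado} R.~Rado. A combinatorial theorem on vector spaces. \emph{J. London Math. Soc.}, 37:351--353, 1962.
\bibitem[Rahimi and Recht(2007)]{RR} A.~Rahimi and B.~Recht. Random features for large-scale kernel machines. In \emph{NeurIPS}, 2007.
\bibitem[Shelah and Spencer(1988)]{SS} S.~Shelah and J.~Spencer. Zero-one laws for sparse random graphs. \emph{J. Amer. Math. Soc.}, 1:97--115, 1988.
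\bibitem[Sitzmann et~al.(2020)]{Siren} V.~Sitzmann, J.~Martel, A.~Bergman, D.~Lindell, and G.~Wetzstein. Implicit neural representations with periodic activation functions. In \emph{NeurIPS}, 2020.
\bibitem[Tancik et~al.(2020)]{Tancik} M.~Tancik et~al. Fourier features let networks learn high frequency functions in low dimensional domains. In \emph{NeurIPS}, 2020. arXiv:2006.10739.
\bibitem[Wang et~al.(2020)]{Wang} S.~Wang, H.~Wang, and P.~Perdikaris. On the eigenvector bias of Fourier feature networks: from regression to solving multi-scale PDEs with physics-informed neural networks. arXiv:2012.10047, 2020.
\bibitem[Yeom et~al.(2024)]{Yeom} T.~Yeom, S.~Lee, and J.~Lee. Fast training of sinusoidal neural fields via scaling initialization. arXiv:2410.04779, 2024.
\bibitem[Y\"uce et~al.(2022)]{Yuce} G.~Y\"uce, G.~Ortiz-Jim\'enez, B.~Besbinar, and P.~Frossard. A structured dictionary perspective on implicit neural representations. In \emph{CVPR}, 2022.
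\bibitem[Zhang et~al.(2023)]{Shallow} S.~Zhang, H.~Zhao, Y.~Zhong, and H.~Zhou. Why shallow networks struggle to approximate and learn high frequencies. arXiv:2306.17301, 2023.
\bibitem[Zhang et~al.(2024)]{MMNN} S.~Zhang, H.~Zhao, Y.~Zhong, and H.~Zhou. Structured and balanced multi-component and multi-layer neural networks. arXiv:2407.00765, 2024.
\bibitem[Zhang et~al.(2025)]{FMMNN} S.~Zhang, H.~Zhao, Y.~Zhong, and H.~Zhou. Fourier multi-component and multi-layer neural networks: unlocking high-frequency potential. arXiv:2502.18959, 2025.
\end{thebibliography}

\appendix

\section{Proofs of the Theorems}\label{app:thms}

Section~\ref{app:notation} collects notation and three elementary facts. Section~\ref{app:ideas} explains the ideas and states the propositions. The remaining subsections prove the theorems from them.

\subsection{Notations}\label{app:notation}

\begin{itemize}
\item We write $[N]=\{1,\dots,N\}$, and $|\cdot|$ for cardinality or Lebesgue measure. Distances on $\R^m$ and $\T^m$ are taken in the maximum norm. The support of a set of vectors is the union of their supports. The letters $c,C$ denote positive constants independent of $N$.

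\item The $j$-th row of $W$ is $w_j$. The \emph{phase} of the $j$-th neuron is $\theta_j(x)=w_j\cdot x+b_j-\pi/2$, so that $s_j=\cos\theta_j$.

\item A uniform variable on an interval of length at least $2\pi$, reduced modulo $2\pi$, has density between $1/2$ and $2$ with respect to the Haar probability on $\T$.

\item If $\ell_1,\dots,\ell_r\in\Z^N$ are linearly independent and $\Gamma_1,\dots,\Gamma_r\subseteq\R^d$ are Borel sets, then
\begin{equation}\label{eq:basic}
\Pr\big(W^{\top}\ell_i\in\Gamma_i\text{ for all }i\big)\le\prod_{i=1}^r\frac{|\Gamma_i|}{(2\Omega)^d}.
\end{equation}
To see this, choose $r$ coordinates on which the $\ell_i$ have a nonzero minor, and condition on all other rows of $W$. The minor is an integer, so the linear change of variables does not increase the density.

\item For $U\subseteq D$ with $|U|\ge\eta$, let $\pi_U$ be the uniform probability on $U$. For $0<\tau\le1$, put
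\[
\widehat\pi_U(\xi)=\int e^{\ii\xi\cdot x}\,d\pi_U(x),\qquad \Spec_\tau(U)=\{\xi\in\R^d:|\widehat\pi_U(\xi)|\ge\tau\}.
\]
This set is symmetric and contains $0$. The function $\widehat\pi_U$ is $d$-Lipschitz, and $\int|\widehat\pi_U|^2\le(2\pi)^d/\eta$. Hence a $1$-separated subset of $\Spec_\tau(U)$ has at most $C\tau^{-d-2}$ points, with $C=C(d,\eta)$. If $\Gamma_0$ is a union of $M$ such spectra, its $h$-fold sumset therefore satisfies
\begin{equation}\label{eq:spec}
|\Gamma_0+\dots+\Gamma_0|\le(CM\tau^{-d-2})^h(2h)^d.
\end{equation}
\end{itemize}

\subsection{Ideas and Propositions}\label{app:ideas}

Informally, a resonance is an integer combination of first-layer frequencies that falls near a prescribed point. The expected number of $m$-tuples of neurons carrying $r$ given independent resonances is about $N^{m-\alpha r}$. So each resonance costs $\alpha$ neurons.

In the positive results we select $R$ neurons with $k$ resonances that reproduce the phases $\Xi_Nx$. The second layer sees only $\cos\theta_j$, so it must also recover the signs of the $\theta_j$. One further resonance does this for most inputs, and $\lceil R/2\rceil$ further resonances remove the ambiguity in the target for all inputs.

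For $1\le r<R$ and $B\in\Z^{r\times R}$, let $v_T$ be the first row of $B$ with the entries outside $T\subseteq[R]$ replaced by zero. Call $B$ \emph{generic} if all its square submatrices are nonsingular and $v_T$ lies outside its row space whenever $\emptyset\ne T\ne[R]$. Each of these finitely many conditions holds outside the zero set of a nonzero polynomial in the entries. Hence generic integer matrices exist.

\begin{proposition}\label{prop:beats}
Let $B\in\Z^{r\times R}$ be generic, with $\alpha r<R$. There is $c_B>0$ with the following property. Let $Y_N\in[-c_B\Omega,c_B\Omega]^{r\times d}$ be deterministic, and fix $\gamma\in\T^r$ and $\delta>0$. With high probability there is an $R$-tuple $J$ of distinct neurons, with weight matrix $W_J$ and phase vector $\theta_J$, such that
\begin{enumerate}
\item[(a)] $\dist(B\theta_J(x),\,Y_Nx+\gamma)\le\delta$ in $\T^r$ for all $x\in D$;
\item[(b)] $\|v_TW_J\|_\infty\ge1$ whenever $\emptyset\ne T\ne[R]$.
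\end{enumerate}
\end{proposition}

\begin{proposition}\label{prop:second}
For fixed $g\in C([-1,1]^R)$ and $\eps>0$, there is $K$ such that, with high probability, some $A_2$ with $\|A_2\|\le K$ satisfies $|A_2\sin(W_2u+b_2)-g(u)|\le\eps$ on $[-1,1]^R$.
\end{proposition}

The negative results start from the converse count. Given a deterministic Borel set $\Gamma\subseteq\R^d$ and an integer $Q$, call $\ell\in\Z^N$ \emph{$(\Gamma,Q)$-resonant} if $\|\ell\|_\infty\le Q$ and $W^\top\ell\in\Gamma$. Let $\nu(T)$ be the dimension spanned by the resonant vectors supported in $T\subseteq[N]$.

\begin{proposition}\label{prop:sparse}
Let $\Gamma,Q,m_0$ depend on $N$, with $(2Q+1)^{m_0}|\Gamma|\le N^{o(1)}$, and let $\Omega^d\ge N^{\alpha-o(1)}$. Suppose that $0<\beta<\alpha$, or that $\beta=\alpha$ and $m_0$ is bounded. Then, with high probability, $\nu(T)\le|T|/\beta$ for all $T$ with $|T|\le m_0$.
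\end{proposition}

The exponent $2$ arises as follows. A neuron takes the same value at $x$ and $x'$ if either $\theta_j(x)-\theta_j(x')$ or $\theta_j(x)+\theta_j(x')$ vanishes. Each of the two variables $x-x'$ and $x+x'$ can steer a set of neurons that carries no resonance. So two distant inputs can be made to collide when the active neurons split into two such sets. The next proposition provides the splitting.

\begin{proposition}\label{prop:color}
Let $E$ be a finite set, $\chi\ge2$ an integer, and $\mathcal V\subseteq\R^E$. Suppose that, for every $T\subseteq E$, the members of $\mathcal V$ supported in $T$ span a space of dimension at most $(1-1/\chi)|T|$. Then $E$ can be split into $\chi$ classes, none of which contains the support of a nonzero member of $\mathcal V$.
\end{proposition}

For the $L^1$ bound, one collision is not enough. We need the laws of $As(x)$ on different regions to overlap, uniformly in $A$ and in the number of active neurons. Call a subgroup $\Lambda\subseteq\Z^m$ \emph{$\beta$-sparse} if $|\supp\Lambda'|\ge\beta\rank\Lambda'$ for every subgroup $\Lambda'\subseteq\Lambda$.

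\begin{proposition}\label{prop:overlap}
Let $\beta>R+2$. There are $M\ge2$ and $c_0\in(0,1)$, depending only on $R$ and $\beta$, with the following property. Let $\mu_1,\dots,\mu_M$ be probability measures on $\T^m$ whose Fourier coefficients vanish outside a $\beta$-sparse subgroup. Then, for every $A\in\R^{R\times m}$ and all disjoint Borel sets $E_1,\dots,E_M\subseteq\R^R$, some $i$ satisfies
\[
\mu_i\{\theta:A\cos\theta\notin E_i\}\ge c_0.
\]
\end{proposition}

\subsection{Detailed Proofs of Theorems~\ref{thm:supyes} and~\ref{thm:lpyes}}\label{app:positive}

In both proofs, $A_1$ selects the tuple $J$ from Proposition~\ref{prop:beats}. Thus $\|A_1\|=1$ and $A_1s=\cos\theta_J$. By Proposition~\ref{prop:second}, it suffices to find a continuous function $g$, independent of $N$ and of the random weights, such that $g(\cos\theta_J)$ approximates $f_N$. Since $\alpha\ge1$, the condition $\alpha r<R$ implies $r<R$.

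\begin{proof}[Proof of Theorem~\ref{thm:supyes}]
Let $r_0=\lceil R/2\rceil$ and $r=r_0+k$. Take a generic $B\in\Z^{r\times R}$. Let $B'$ consist of its first $r_0$ rows and $B''$ of its last $k$ rows. Let $q\ge1/c_B$ be an integer multiple of all minors of $B$. Choose $\gamma'\in\T^{r_0}$ such that $\ell\cdot\gamma'\ne0$ in $\T$ for all nonzero $\ell\in\Z^{r_0}$, and put
\[
X=\{\theta\in\T^R:B'\theta=\gamma'\}.
\]

We claim that if $\theta,\theta'\in X$ and $\cos\theta=\cos\theta'$, then $q\theta=q\theta'$. Let $T=\{j:\theta_j\ne\theta_j'\}$, so that $\theta_j'=-\theta_j$ on $T$. If $|T|>r_0$, the complement of $T$ has fewer than $r_0$ elements. Then $\ell^\top B'$ is supported in $T$ for some nonzero $\ell\in\Z^{r_0}$, and
\[
2\ell\cdot\gamma'=\ell^\top B'(\theta+\theta')=0,
\]
contrary to the choice of $\gamma'$. Hence $|T|\le r_0$. The vector $\theta-\theta'$ is supported in $T$, and its restriction to $T$ is annihilated by a nonsingular square submatrix of $B'$. Multiplying by the adjugate proves the claim.

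By the claim, the function $F(qB''\theta)$ on the compact set $X$ is a continuous function of $\cos\theta$. Extend the latter to $g\in C([-1,1]^R)$. By compactness, if $\delta$ is small, then
\[
|g(\cos\theta)-F(qB''\theta)|\le\eps\quad\text{whenever }\dist(B'\theta,\gamma')\le\delta.
\]
Decrease $\delta$ so that $F$ varies by at most $\eps$ over distances $q\delta$. Apply Proposition~\ref{prop:beats} with $Y_Nx=(0,\Xi_Nx/q)$ and $\gamma=(\gamma',0)$. Property (a) gives $|g(\cos\theta_J(x))-f_N(x)|\le2\eps$ on $D$. As $\eps$ is arbitrary, the theorem follows.
\end{proof}

For Remark~\ref{rem:pairs}, take a generic $B\in\Z^{k\times\lfloor R/2\rfloor}$, an integer $q\ge1/c_B$, $Y_N=\Xi_N/q$ and $\gamma=0$. Pass both $\cos\theta_J$ and $\sin\theta_J$ to the second layer, and choose a continuous $g$ with $g(\cos\theta,\sin\theta)=F(qB\theta)$.

\begin{proof}[Proof of Theorem~\ref{thm:lpyes}]
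Let $r=k+1$ in the first case and $r=k$ in the second. Take a generic $B\in\Z^{r\times R}$, and let $\gamma=(\pi/2,0,\dots,0)$. Fix $\eta\in(0,1)$. Let $\psi:\T\to[0,1]$ be continuous, equal to $1$ within $\eta/2$ of $\pi/2$, and supported within $\eta$ of $\pi/2$. For an integer $q\ge1/c_B$, define
\begin{align*}
Y_Nx&=(0,\Xi_Nx/q), & P(y_1,y')&=\psi(y_1)F(qy') &&\text{in the first case},\\
Y_Nx&=\Xi_Nx/q, & P(y)&=\psi(y_1)F\big(q(y-\gamma)\big) &&\text{in the second case}.
\end{align*}
In the second case $\Xi_N$ is bounded, so we can take $q$ large enough that $|(Y_Nx)_1|\le\eta/2$ on $D$. In both cases $P\in C(\T^r)$ and $P(Y_Nx+\gamma)=f_N(x)$.

For $T\subseteq[R]$, let $\theta^{(T)}$ be $\theta$ with the signs of the coordinates in $T$ reversed. The function
\[
\sum_{T\subseteq[R]}P\big(B\theta^{(T)}\big)
\]
is even in each coordinate. It therefore equals $g(\cos\theta)$ for a continuous $g$.

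Apply Proposition~\ref{prop:beats} with $\delta\le\eta/2$ so small that the term $T=\emptyset$ at $\theta_J(x)$ is within $\eta$ of $f_N(x)$. Suppose that a term with $T\ne\emptyset$ is nonzero at $\theta=\theta_J(x)$. Then the first coordinates of $B\theta$ and $B\theta^{(T)}$ both lie within $\eta$ of $\pi/2$. This is impossible for $T=[R]$. For the other $T$, it forces $2v_T\theta_J(x)$ to lie within $2\eta$ of $2\pi\Z$. By (b), this affine function has slope at least $2$ in some coordinate. So the set of such $x$ has measure at most $C\eta$, with $C=C(d)$. Consequently,
\[
\|g(\cos\theta_J)-f_N\|_{L^p(D)}\le2^{d/p}\eta+2^R\|F\|_\infty(C\eta)^{1/p}.
\]
Choosing $\eta$ small completes the proof.
\end{proof}

\subsection{Detailed Proofs of Theorems~\ref{thm:supno} and~\ref{thm:sharp}}

\begin{proof}[Proof of Theorem~\ref{thm:supno}]
Fix $0<\eps<\min\{1,y_+-y_-\}$, and let
\[
U=f_N^{-1}\big((y_-,y_-+\eps)\big),\qquad U'=f_N^{-1}\big((y_+-\eps,y_+)\big).
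\]
For large $N$, both sets have measure at least some fixed $\eta>0$. We show that, with high probability, for every $A\in\R^{R\times N}$ with $\|A\|\le1$ there are $x\in U$ and $x'\in U'$ such that
\begin{equation}\label{eq:collision}
\|As(x)-As(x')\|_\infty\le\eps/K.
\end{equation}
Every $\phi\in\LM(R,K)$ then errs by at least $(y_+-y_--3\eps)/2$ at one of two such points, which proves the theorem.

\smallskip\noindent\emph{Step 1: the event.} Set
\[
q=2\lceil\log(2R)\rceil,\qquad n=\big\lceil q(26K/\eps)^2\big\rceil,\qquad Q=Rn,\qquad \tau=Q^{-6Q}.
\]
In case (i), $Q$ is fixed. In case (ii), $Q\log Q=o(\log N)$. Let
\[
\Gamma_0=\Spec_\tau(U)\cup\Spec_\tau(U'),\qquad \Gamma=\Gamma_0+\Gamma_0\supseteq\Gamma_0,
\]
and let resonant mean $(\Gamma,2Q)$-resonant. By \eqref{eq:spec} and Proposition~\ref{prop:sparse} with $\beta=2$, with high probability
\begin{equation}\label{eq:half}
\nu(T)\le|T|/2\qquad\text{whenever }|T|\le5Q.
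\end{equation}
This event does not involve $A$. From now on we fix a realization in it and a matrix $A$.

\smallskip\noindent\emph{Step 2: splitting the neurons.} Start with the set $J$ of columns in which $A$ has an entry of modulus greater than $1/n$. It has at most $Q$ elements. As long as some set $E$ disjoint from $J$ satisfies
\[
|E|\le n\quad\text{and}\quad\nu(J\cup E)-\nu(J)>\tfrac23|E|,
\]
add $E$ to $J$. If $|J|\le4Q$ before an addition, then $|J|\le5Q$ after it. Then \eqref{eq:half} gives $\frac23(|J|-Q)\le\nu(J)\le|J|/2$, so again $|J|\le4Q$. The process therefore stops with $|J|\le4Q$.

By \eqref{eq:half} and Proposition~\ref{prop:color}, $J$ splits into two sets $J_1,J_2$, neither of which supports a nonzero resonant vector.

Next, let $E$ be any set of at most $n$ indices outside $J$. Consider the restrictions to $E$ of the resonant vectors supported in $J\cup E$. Those restrictions that are supported in $T\subseteq E$ span a space of dimension at most $\nu(J\cup T)-\nu(J)\le\frac23|T|$. By Proposition~\ref{prop:color}, $E$ splits into three \emph{free} sets. Here a set $I$ disjoint from $J$ is called free if every resonant vector supported in $J\cup I$ vanishes on $I$.

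\smallskip\noindent\emph{Step 3: near independence.} Let $(x,x')$ have law $\pi_U\times\pi_{U'}$. For a free set $I$, define
\[
\zeta_j=\begin{cases}\theta_j(x)-\theta_j(x'),&j\in J_1,\\ \theta_j(x)+\theta_j(x'),&j\in J_2,\\ \theta_j(x),&j\in I.\end{cases}
\]
We claim that
\begin{equation}\label{eq:indep}
|\E e^{\ii\ell\cdot\zeta}|<\tau\qquad\text{for all nonzero }\ell\in\Z^{J\cup I}\text{ with }\|\ell\|_\infty\le Q.
\end{equation}
Write $\ell=\ell_1+\ell_2+\ell_3$, with supports in $J_1,J_2,I$. The left side of \eqref{eq:indep} equals
\[
|\widehat\pi_U(W^\top\ell)|\cdot\big|\widehat\pi_{U'}\big(W^\top(\ell_2-\ell_1)\big)\big|.
\]
If this is at least $\tau$, then both arguments lie in $\Gamma_0$. So $\ell$ is resonant, and $\ell_3=0$ because $I$ is free. Adding and subtracting the two arguments now shows that $2\ell_1$ and $2\ell_2$ are resonant. Both vanish by the choice of $J_1$ and $J_2$. This proves \eqref{eq:indep}. The same argument applies with $\theta_j(x')$ in place of $\theta_j(x)$ on $I$.

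\smallskip\noindent\emph{Step 4: forcing a collision.} Let $\Phi(t)=\sum_{|l|<Q}(1-|l|/Q)e^{\ii lt}\ge0$ be the Fej\'er kernel, and put $P=\prod_{j\in J}\Phi(\zeta_j)$. The moduli of the Fourier coefficients of $P$ add up to at most $Q^{4Q}$. By \eqref{eq:indep}, the expectation of a trigonometric polynomial in $\zeta$ of degree at most $Q$ in each variable differs from its Haar mean by at most $\tau$ times the corresponding sum. Since $q\le n\le Q$, we obtain
\[
\E P\ge\frac12,\qquad \E\big[P\,(2-2\cos\zeta_j)\big]\le\frac3Q\quad(j\in J),\qquad
\E\Big[P\Big(\sum_{j\in I}\pm s_j(x)\Big)^q\Big]\le(qn)^{q/2}+1.
\]
The last bound holds for every free $I$ with $|I|\le n$ and all signs. Its main term comes from Khintchine's inequality.

Consider the probability measure with density $P/\E P$ with respect to $\pi_U\times\pi_{U'}$. All norms and means in the rest of this step refer to it.

For $j\in J$ we have $|s_j(x)-s_j(x')|^2\le2-2\cos\zeta_j$. So the columns in $J$ contribute to each coordinate of $As(x)-As(x')$ a variable of $L^2$ norm at most $\sqrt{6/Q}$. The largest modulus among the $R$ coordinates has mean at most $\sqrt{6R/Q}\le2\sqrt{q/n}$.

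Outside $J$, a row $a$ of $A$ satisfies $\sum|a_j|\le1$ and $|a_j|\le1/n$. It is therefore a convex combination of vectors with at most $n$ nonzero entries, each equal to $\pm1/n$. The support of each such vector splits into three free sets, and a signed sum over one of these has $L^q$ norm at most $2\sqrt{qn}$. Hence
\[
\Big\|\sum_{j\notin J}a_js_j(x)\Big\|_{L^q}\le6\sqrt{q/n}.
\]
Since $R^{1/q}\le2$, the largest modulus over the $R$ rows has mean at most $12\sqrt{q/n}$. The same holds at $x'$. Altogether, $\|As(x)-As(x')\|_\infty$ has mean at most $26\sqrt{q/n}\le\eps/K$. This gives \eqref{eq:collision}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Choose $\sigma>0$ so that $f$ varies by at most $\eps$ over distances $2\sigma$. Let $u=(s_1,\dots,s_R)$ and $t\in(0,1)$. For large $N$ and $\|x-x'\|_\infty\ge\sigma$, the pair $(\theta_j(x),\theta_j(x'))$ has Haar density at most $4$ on $\T^2$. Hence $|s_j(x)-s_j(x')|\le t$ with probability at most $C\sqrt t$.

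Take a grid in $D$ of mesh at most $t/(4d\Omega)$, and apply a union bound to the pairs of grid points at distance at least $\sigma$. Outside an event of probability at most $(C\Omega/t)^{2d}(C\sqrt t)^R$, we get
\[
\|u(x)-u(x')\|_\infty\ge t/2\qquad\text{for all }x,x'\in D\text{ with }\|x-x'\|_\infty\ge2\sigma.
\]
The exceptional probability tends to zero if $t$ is a small constant and $R$ is a large multiple of $\log N$. It also tends to zero if $R=4d+1$ and $t=N^{-5\alpha}$. With $K=4\|f\|_\infty/t$, the function
\[
g(v)=\min_{y\in D}\big(f(y)+K\|v-u(y)\|_\infty\big)
\]
is $K$-Lipschitz and satisfies $f-\eps\le g\circ u\le f$.
\end{proof}

\subsection{Detailed Proof of Theorem~\ref{thm:lpno}}

Fix $\beta\in(R+2,\alpha)$, and take $M,c_0$ from Proposition~\ref{prop:overlap}. Choose open subintervals $I_1,\dots,I_M$ of the swept interval, at mutual distance at least $\Delta>0$. For large $N$, the sets $U_i=f_N^{-1}(I_i)$ have measure at least some fixed $\eta>0$. Put $\eps_0=c_0\eta\Delta/8$.

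Let $Q=\lceil\log\log N\rceil$ and $\tau=1/Q$. Let $\Gamma$ be the $Q$-fold sumset of $\Gamma_0=\bigcup_i\Spec_\tau(U_i)$, and let resonant mean $(\Gamma,Q)$-resonant. By \eqref{eq:spec} and Proposition~\ref{prop:sparse}, with high probability
\begin{equation}\label{eq:betaevent}
\nu(T)\le|T|/\beta\qquad\text{whenever }|T|\le Q.
\end{equation}

Fix $K>0$. Suppose that, for infinitely many $N$, there are a realization satisfying \eqref{eq:betaevent} and a function $\phi_N=g_N(A_Ns)\in\LM(R,K)$ with $\|\phi_N-f_N\|_{L^1}<\eps_0$. We derive a contradiction by passing to a limit.

The compact sets
\[
E_i^N=\{u\in[-1,1]^R:\dist(g_N(u),I_i)\le\Delta/4\}
\]
are at mutual distance at least $\sigma=\Delta/(2K)$. By Markov's inequality,
\begin{equation}\label{eq:classify}
\pi_{U_i}\{A_Ns\notin E_i^N\}<c_0/2\qquad\text{for all }i.
\end{equation}

Fix an integer $n\ge288R/(c_0\sigma^2)$. Let $J$ be a set of $m=Rn$ indices containing every column in which $A_N$ has an entry of modulus greater than $1/n$. By \eqref{eq:betaevent}, no nonzero resonant vector is supported on two indices. Hence $|\int s_js_l\,d\pi_{U_i}|\le\tau$ for $j\ne l$. For large $N$, each row $a$ of $A_N$ therefore satisfies
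\[
\int\Big(\sum_{j\notin J}a_js_j\Big)^2d\pi_{U_i}\le\frac1n+\tau\le\frac2n.
\]
By Chebyshev's inequality, deleting the columns outside $J$ changes $A_Ns$ by at most $\sigma/6$, except on a set of $\pi_{U_i}$-measure at most $c_0/4$.

Identify $J$ with $[m]$ and pass to a subsequence with three properties. The submatrix $(A_N)_J$ converges to a matrix $A$. The law of $\theta_J$ under $\pi_{U_i}$ converges weakly to a measure $\mu_i$ on $\T^m$. Each $E_i^N$ converges in the Hausdorff metric. Let $E_i$ be the closed $\sigma/3$-neighborhood of this last limit. The sets $E_i$ are disjoint, and \eqref{eq:classify} gives
\begin{equation}\label{eq:limit}
\mu_i\{A\cos\theta\in E_i\}\ge1-3c_0/4\qquad\text{for all }i.
\end{equation}

Let $\Lambda$ be the subgroup generated by all $\ell\in\Z^m$ at which some $\mu_i$ has a nonzero Fourier coefficient. For each such $\ell$ we have $W_J^\top\ell\in\Gamma_0$ for large $N$, because $\tau\to0$. Since $Q\to\infty$, every fixed element of $\Lambda$ is resonant for large $N$. Applying \eqref{eq:betaevent} to a basis of any subgroup shows that $\Lambda$ is $\beta$-sparse. Thus \eqref{eq:limit} contradicts Proposition~\ref{prop:overlap}. \qed

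\section{Proofs of the Propositions in Section~\ref{app:ideas}}\label{app:props}

\subsection{Proof of Proposition~\ref{prop:beats}}

Call an $R$-tuple $J$ \emph{good} if it satisfies (b) together with
\begin{equation}\label{eq:good}
\max_{i,j}|(BW_J-Y_N)_{ij}|\le\frac{\delta}{2d},\qquad \dist(B\theta_J(0),\gamma)\le\frac\delta2.
\end{equation}
These two inequalities imply (a).

We first bound from below the probability that a given tuple is good. Complete $B$ to an invertible $R\times R$ matrix. Choose $c_B$ so that the image of $[-1,1]^R$ under this matrix contains $[-2c_B,2c_B]^R$. Then $BW_J$ has density at least $c\Omega^{-dr}$ on $[-2c_B\Omega,2c_B\Omega]^{r\times d}$. So the first inequality in \eqref{eq:good} has probability at least $c\Omega^{-dr}$.

The second inequality depends only on the biases. It has probability at least $c$, because $B:\T^R\to\T^r$ preserves Haar probability. By genericity and \eqref{eq:basic}, the probability that the first inequality holds while (b) fails is $O(\Omega^{-d(r+1)})$. Hence a given tuple is good with probability at least $c\Omega^{-dr}$.

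Now condition on the neurons in $t$ positions of the tuple. The remaining columns of $B$ have rank $\min\{r,R-t\}$. By \eqref{eq:basic}, the conditional probability of being good is at most $C\Omega^{-d\min\{r,R-t\}}$.

Take $R$ disjoint groups of $\lfloor N/R\rfloor$ neurons, and let $Z$ count the good tuples whose $i$-th member lies in the $i$-th group. Then $\E Z\ge cN^R\Omega^{-dr}$. Disjoint tuples are independent. Sorting the other pairs by their number $t$ of common neurons gives
\[
\frac{\operatorname{Var}Z}{(\E Z)^2}\le C\sum_{t=1}^RN^{-t}\,\Omega^{d\max\{0,\,t-R+r\}}\le\sum_{t=1}^RN^{-t(1-\alpha r/R)+o(1)}\longrightarrow0,
\]
where we used $t-R+r\le tr/R$. By Chebyshev's inequality, $Z>0$ with high probability. \qed

\subsection{Proof of Proposition~\ref{prop:second}}

Suppose that a signed measure on $[-1,1]^R$ annihilates $u\mapsto\sin(v\cdot u+a)$ for all $(v,a)$ in the open cube $(-R^{-1/2},R^{-1/2})^{R+1}$. By analyticity it does so for all $(v,a)$. Its Fourier transform then vanishes, so the measure is zero. By the Hahn--Banach theorem, some finite combination of these functions is within $\eps/2$ of $g$. Let $K$ be the sum of the moduli of its coefficients.

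For any fixed radius, with high probability each of the finitely many parameter points has a row of $(W_2,b_2)$ within that radius. If the radius is small, replacing the points by these rows changes the combination by at most $\eps/2$. \qed

\subsection{Proof of Proposition~\ref{prop:sparse}}

If a set of $m$ indices violates the conclusion, it supports $r_m=\lfloor m/\beta\rfloor+1$ linearly independent resonant vectors. By \eqref{eq:basic} and a union bound, the probability of a violation is at most
\[
\sum_{m=1}^{m_0}N^m\left(\frac{(2Q+1)^{m_0}|\Gamma|}{(2\Omega)^d}\right)^{r_m}\le\sum_{m=1}^{m_0}N^{m-(\alpha-o(1))r_m},
\]
where the $o(1)$ does not depend on $m$. If $\alpha>\beta$, this is at most $\sum_{m\ge1}N^{-cm}$, which tends to zero. If $\alpha=\beta$ and $m_0$ is bounded, each of the finitely many terms tends to zero because $\beta r_m>m$. \qed

\subsection{Proof of Proposition~\ref{prop:color}}

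We use the Rado--Horn theorem \citep{Horn,Rado}: a finite family of vectors splits into $\chi$ linearly independent subfamilies if every subfamily $Z$ spans a space of dimension at least $|Z|/\chi$.

We argue by induction on $|E|$, the empty case being trivial. Let $V$ be the span of $\mathcal V$, and put $V_T=V\cap\R^T$. Choose a smallest $T\subseteq E$ that maximizes
\[
\dim V_T-(1-1/\chi)|T|.
\]
The value at $E$ is at most $0$, which is the value at $\emptyset$. Hence $T\ne E$.

Consider the images of the coordinate vectors in $\R^E/(V+\R^T)$. Those indexed by $Z\subseteq E\setminus T$ span a space of dimension
\[
|Z|-(\dim V_{T\cup Z}-\dim V_T)\ge|Z|/\chi.
\]
So $E\setminus T$ splits into $\chi$ classes, each with linearly independent images. Distribute $T$ among these classes by applying the induction hypothesis to the members of $\mathcal V$ supported in $T$. Any other member of $\mathcal V$ gives a nontrivial linear relation among the images. Its support therefore meets at least two classes. \qed

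\subsection{Proof of Proposition~\ref{prop:overlap}}

After a linear change of coordinates, we show that the law of $A\cos\theta$ cannot concentrate on a set of small volume. This needs a Fourier estimate and two bounds on integrals. Throughout, constants depend only on $R$ and $\beta$. Put
\[
e_z(t)=e^{\ii z\cos t},\qquad \Pi(z)=\prod_j(1+z_j^2),\qquad \kappa(v)=\frac{\log(2+|v|)}{1+|v|}.
\]

\begin{lemma}\label{lem:BL}
There is $c_1\in(0,1/4]$ such that, for every $\beta$-sparse $\Lambda\subseteq\Z^m$, every $S\subseteq[m]$ with $|S|\le R$, and every $z\in\R^m$ vanishing on $S$,
\[
\sum_{\ell\in\Lambda}\prod_{j\notin S}|\widehat e_{z_j}(\ell_j)|\le\Pi(z)^{-c_1}.
\]
\end{lemma}

\begin{proof}
We use the discrete Brascamp--Lieb inequality with constant one \citep{CDKSY}. Let $\Lambda$ be a free abelian group of finite rank, let $\varphi_j:\Lambda\to\Z$ be finitely many homomorphisms, and let $p\ge1$. If $p\rank\Lambda'\le\sum_j\rank\varphi_j(\Lambda')$ for every subgroup $\Lambda'$, then
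\[
\sum_{\ell\in\Lambda}\prod_jf_j(\varphi_j(\ell))\le\prod_j\|f_j\|_{\ell^p(\Z)}\qquad\text{for all }f_j\ge0.
\]
Take $\varphi_j(\ell)=\ell_j$ for $j\notin S$, and $p=\beta-R>2$. The hypothesis holds, because a subgroup of rank $r\ge1$ has at least $\beta r-R\ge pr$ indices of its support outside $S$.

By Parseval's identity, $\|\widehat e_z\|_{\ell^p}\le\omega(z)^{1-2/p}$, where $\omega(z)=\max_l|\widehat e_z(l)|$. The function $\omega$ is continuous. It is less than $1$ for $z\ne0$, since $e_z$ is then not a multiple of a character. Near $0$ it equals $|\widehat e_z(0)|=1-z^2/4+O(z^4)$. Finally, the coefficients are Bessel functions of integer order up to unimodular factors, so $\omega(z)\le C|z|^{-1/3}$ \citep{Landau}. Together these facts give $\omega(z)\le(1+z^2)^{-c}$ for all real $z$, and the lemma follows.
\end{proof}

Fix $I=[\pi/6,\pi/3]$ and a smooth probability density $\psi$ supported in $[-1,1]$. For $t\in I$ and $0<\rho\le1/10$, regard $\psi_{t,\rho}(\theta)=\rho^{-1}\psi((\theta-t)/\rho)$ as a function on $\T$.

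\begin{lemma}\label{lem:window}
For all $\lambda\in\R$ and $l\in\Z$, we have $\int_I\big|\widehat{\psi_{t,\rho}e_\lambda}(l)\big|^2dt\le C\kappa(\rho\lambda)$.
\end{lemma}

\begin{proof}
Expanding the square bounds the left side by a constant times
\[
\iint\psi(a)\psi(a')\left|\int_I\exp\Big(-2\ii\lambda\sin\tfrac{\rho(a-a')}2\,\sin\big(t+\tfrac{\rho(a+a')}2\big)\Big)dt\right|da\,da'.
\]
On $I$, the derivative of the last sine is monotone and at least $1/3$. One integration by parts bounds the inner integral by $C\min\{1,(\rho|\lambda||a-a'|)^{-1}\}$. Integrating over $a,a'$ gives the result.
\end{proof}

\begin{lemma}\label{lem:integrals}
Let $\eps_1=\sqrt{c_1/(4R)}$.
\begin{enumerate}
\item[(a)] Let $L_*\subseteq\R^m$ be a subspace of dimension at most $R$ on which $\|y\|_\infty\le\eps_1\|y\|_2$. Then $\int_{L_*}\Pi(z+y)^{-c_1}dy\le C$ for every $z\in\R^m$.
\item[(b)] Let $h\le R$, and let $p_1,\dots,p_h\in\R^m$ have Euclidean norm at least $1$. Then
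\[
\int_{\R^h}\prod_{i=1}^h\kappa(v_i)\,\Big(1+\Big\|\sum_iv_ip_i\Big\|_2^2\Big)^{-c_1}dv\le C.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We may assume that $z$ minimizes $\Pi$ on $z+L_*$. The inequality $1+(a-b)^2\le(1+a^2)^2(1+b^2)^2$ then gives $\Pi(y)\le\Pi(z+y)^4$. For $y\in L_*$, concavity of $\log(1+\cdot)$ gives $\Pi(y)\ge(1+\eps_1^2\|y\|_2^2)^{1/\eps_1^2}$. So the integrand is at most $(1+\eps_1^2\|y\|_2^2)^{-R}$, which is integrable on $L_*$.

(b) The unit cube contributes $O(1)$. Consider the region where $2^n\le\|v\|_\infty=|v_i|<2^{n+1}$, with $n\ge0$. When the other coordinates are fixed, there is a real $v^*$ such that $\|\sum_jv_jp_j\|_2\ge|v_i-v^*|$ for all $v_i$. The integral in $v_i$, including the factor $\kappa(v_i)$, is therefore at most $C(n+1)2^{-2c_1n}$. Each other coordinate contributes a factor of at most $C(n+1)^2$. The sum over $n$ and $i$ converges.
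\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:overlap}]
The case $A=0$ is trivial. Otherwise, we may replace the rows of $A$ by any basis of its row space $L$, and the sets $E_i$ by the corresponding preimages. It suffices to treat $\dim L=R$, since the constants can then be chosen to cover all smaller dimensions.

\smallskip\noindent\emph{Step 1: choosing the basis.} Start with $L_*=L$ and $S=\emptyset$. While $L_*$ contains a Euclidean unit vector with a coordinate $j$ of modulus greater than $\eps_1$, add $j$ to $S$ and replace $L_*$ by its subspace $\{y_j=0\}$. At the end, $\dim L_*=R-|S|$, the vectors of $L_*$ vanish on $S$, and $L_*$ satisfies the hypothesis of Lemma~\ref{lem:integrals}(a).

The selected unit vectors, restricted to $S$, form a triangular matrix. Its entries have modulus at most $1$, and its diagonal entries have modulus at least $\eps_1$. Its inverse is therefore bounded by a constant. So for each $i\in S$ there is a vector in $L$ of bounded Euclidean norm whose restriction to $S$ is the $i$-th coordinate vector. Subtract from it its orthogonal projection onto $L_*$. Use the resulting vectors, together with an orthonormal basis of $L_*$, as the rows of $A$.

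The coordinates of $u=A\cos\theta$ indexed by $S$ now have the form
\[
u_i=\cos\theta_i+a_i\cdot\cos\theta,\qquad a_i|_S=0,\quad a_i\perp L_*,\quad\|a_i\|_2<C_1,
\]
for a constant $C_1\ge1$.

Let $\mu$ be any of the measures $\mu_i$, and let $\Lambda$ be a $\beta$-sparse subgroup outside which its Fourier coefficients vanish. Every nonzero element of $\Lambda$ has more than $R+2$ nonzero entries. Hence any $R+2$ or fewer coordinates of $\theta$ are independent and uniform under $\mu$. In particular,
\begin{equation}\label{eq:moment}
\int(y\cdot\cos\theta)^2d\mu=\tfrac12\|y\|_2^2\qquad\text{for all }y\in\R^m.
\end{equation}
We will prove that for every Borel set $E\subseteq\R^R$ and every $H\ge2$,
\begin{equation}\label{eq:spread}
\mu\{u\notin E\}\ge12^{-R}-CH^{-2}-CH^{R/2}|E|^{1/2}.
\end{equation}

In doing so, we may assume that all $a_i$ are nonzero. Otherwise, adjoin a new independent uniform phase, and give each $a_i$ a small entry in the new coordinate. As these entries tend to zero, \eqref{eq:spread} passes to the limit for open $E$. It then follows for Borel sets by outer regularity of Lebesgue measure.

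\smallskip\noindent\emph{Step 2: an averaged $L^2$ bound.} Put $\rho_i=\|a_i\|_2/(10C_1)$. For $t\in I^S$, let $\sigma_t$ be the image under $u$ of the measure
\[
\prod_{i\in S}\psi_{t_i,\rho_i}(\theta_i)\,d\mu(\theta).
\]
If $S$ is empty, then $I^S$ is a single point of mass one. For $\lambda\in\R^R$, write
\[
\lambda\cdot u=\sum_{i\in S}\lambda_i\cos\theta_i+z\cdot\cos\theta,\qquad z=z'+y,\qquad z'=\sum_{i\in S}\lambda_ia_i,
\]
where $y\in L_*$ depends isometrically on the remaining coordinates of $\lambda$.

The Fourier transform $\widehat\sigma_t(\lambda)$ is the integral against $\mu$ of a product of smooth functions of the individual $\theta_j$. Expanding each factor in a Fourier series gives
\[
|\widehat\sigma_t(\lambda)|\le\sum_{\ell\in\Lambda}\ \prod_{i\in S}\big|\widehat{\psi_{t_i,\rho_i}e_{\lambda_i}}(\ell_i)\big|\prod_{j\notin S}|\widehat e_{z_j}(\ell_j)|.
\]
By Minkowski's inequality in $L^2(I^S)$ and Lemmas~\ref{lem:window} and~\ref{lem:BL},
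\[
\int_{I^S}|\widehat\sigma_t(\lambda)|^2dt\le C\,\Pi(z)^{-2c_1}\prod_{i\in S}\kappa(\rho_i\lambda_i).
\]

Since $z'\perp y$, we have $\Pi(z)\ge1+\|z'\|_2^2$. Use this on one factor $\Pi(z)^{-c_1}$, and integrate the other factor in $y$ by Lemma~\ref{lem:integrals}(a). Then substitute $v_i=\rho_i\lambda_i$ and apply Lemma~\ref{lem:integrals}(b) with $p_i=a_i/\rho_i$. By Plancherel's theorem, almost every $\sigma_t$ has an $L^2$ density, and
\begin{equation}\label{eq:L2}
\int_{I^S}\|\sigma_t\|_{L^2}^2\,dt\le C\prod_{i\in S}\rho_i^{-1}.
\end{equation}

\smallskip\noindent\emph{Step 3: assembling the pieces.} The measure $\sigma=\int_{I^S}\sigma_t\,dt$ is dominated by the law of $u$, because $\int_I\psi_{t,\rho}(\theta)\,dt\le1$. Since $\theta_S$ is uniform, its mass is $(|I|/2\pi)^{|S|}\ge12^{-R}$.

Define the slab
\[
G_t=\{u\in\R^R:|u_i-\cos t_i|\le H\rho_i\text{ for all }i\in S\}.
\]
On the support of $\psi_{t_i,\rho_i}$ we have $|\cos\theta_i-\cos t_i|\le\rho_i$. So leaving $G_t$ requires $|a_i\cdot\cos\theta|>(H-1)\rho_i$ for some $i$. By \eqref{eq:moment} and Chebyshev's inequality,
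\[
\int_{I^S}\sigma_t(\R^R\setminus G_t)\,dt\le CH^{-2}.
\]
Since $\sin t\ge1/2$ on $I$, a given point belongs to $G_t$ for a set of $t$ of measure at most $\prod_{i\in S}4H\rho_i$. The Cauchy--Schwarz inequality and \eqref{eq:L2} therefore give
\[
\int_{I^S}\sigma_t(E\cap G_t)\,dt\le\Big(\int_{I^S}\|\sigma_t\|_{L^2}^2dt\Big)^{1/2}\Big(\int_{I^S}|E\cap G_t|\,dt\Big)^{1/2}\le CH^{R/2}|E|^{1/2}.
\]
Subtracting these two bounds from the mass of $\sigma$ proves \eqref{eq:spread}.

\smallskip\noindent\emph{Step 4: conclusion.} The basis in Step 1 depends only on $A$, so it is the same for all the $\mu_i$. One of the disjoint sets $E_i$ meets $[-H,H]^R$ in a set of measure at most $(2H)^R/M$. By \eqref{eq:moment}, $u$ leaves this cube with $\mu_i$-probability at most $CH^{-2}$. Applying \eqref{eq:spread} to the intersection yields
\[
\mu_i\{u\notin E_i\}\ge12^{-R}-CH^{-2}-CH^RM^{-1/2}.
\]
Choosing first $H$ and then $M$ large proves the proposition with $c_0=12^{-R}/2$.
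\end{proof}

\end{document}
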